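# The Worst-Case Iteration Count of Block Coordinate Descent for Graph-Partitioning Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Ng, and Zhang cluster $n$ points by alternating between computing $d$ Laplacian eigenvectors and reselecting the edges of a similarity graph. They prove that this algorithm stops after finitely many iterations. We determine how far this guarantee can be improved. If $d\ge2$ and $n\ge4000d$ is a multiple of $2d$, then the worst-case number of iterations at tolerance zero is $(n/d)^{\Theta(nd)}$. This is $n^{\Theta(n)}$ for $d=2$, and $2^{\Theta(n^2)}$ when $n/d$ is fixed. The lower bound holds for the recommended balancing parameter, without must-link constraints, starting from the full graph and its eigenvectors. In the same setting, for weights in $[0,1]$ and a tolerance $\epsilon$ below a fixed inverse power of $n$, the worst case is $\min\{(n/d)^{nd},1/\epsilon\}^{\Theta(1)}$. The instances have rational weights of polynomial bit length, whose ratios can be exponentially large.

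**Key words.** clustering, graph partitioning, block coordinate descent, iteration complexity, lower bound

## 1. Introduction

Many clustering methods alternate between a discrete step, which decides which points belong together, and a continuous step, which refits a model. Their finite termination usually follows from a descent argument. Determining how many iterations they need is much harder.

The best-known example is $k$-means. Counting Voronoi partitions bounds its number of iterations from above [5]. Arthur and Vassilvitskii [1] found $n$-point instances requiring $2^{\Omega(\sqrt n)}$ iterations, and Vattani [10] improved this to $2^{\Omega(n)}$. An exponential lower bound is also known for the Hartigan–Wong method [7].

Spectral clustering [11] first embeds the points using Laplacian eigenvectors. Some variants alternate between computing this embedding and modifying the graph [2, 6]. The semi-supervised method COSSC of Liu, Liu, Ng, and Zhang [6] needs only an overestimate $d$ of the number of clusters. Each iteration computes $d$ eigenvectors of the current graph, and then keeps those edges of the original graph that are short in the embedding. Finite termination is proved in [6, Theorem 3.2]. At tolerance zero, that proof uses only the finiteness of the set of subgraphs, and gives $2^{O(n^2)}$ iterations. The method is fast in the reported experiments, and we know of no published superpolynomial lower bound for it.

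In this paper, we show that the worst case at tolerance zero is $(n/d)^{\Theta(nd)}$ whenever $d\ge2$ and $n\ge4000d$ is a multiple of $2d$. The constants in the exponent are absolute. Thus the iteration count is superexponential in $n$ already for $d=2$. When $n/d$ is fixed, the crude count of all subgraphs has the right order in the exponent. We also determine the dependence on a small positive tolerance, up to a constant power.

The lower bound has three ingredients. First, we construct graphs on which the algorithm follows a prescribed iteration of step functions. Second, we build a counter in which each group of six variables multiplies the running time by $\Omega(n/d)$. Third, we fit $\Omega(nd)$ variables into $n$ vertices, although all $d$ eigenvectors must share one Laplacian.

Several ideas are borrowed. Recursive resetting underlies the exponential transients of symmetric neural networks [3, 9] and Vattani's construction [10]. Doubling the vertices to represent a diagonally dominant matrix by a Laplacian is due to Gremban [4]. Our upper bound adapts the counting idea of [5].

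### 1.1. Notations

A similarity matrix $A\in\mathbb R^{n\times n}$ is symmetric and nonnegative, and we identify it with a weighted graph. Its Laplacian is $\mathcal L(A)=\operatorname{Diag}(A\mathbf 1)-A$, where $\mathbf 1$ is the all-ones vector. Eigenvalues are listed in nondecreasing order. The $i$th row of $H$ is $h_i$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We set
$$\Pi=I_d-\mathbf 1\mathbf 1^\top/d,\qquad \kappa=1-1/d.$$

### 1.2. Organization

Section 2 recalls the algorithm, states the results, and proves the upper bounds. Section 3 gives the simulation theorem. Section 4 constructs the slow iteration and proves the lower bounds. Section 5 concludes, and Appendix A contains the eigenvector estimates.

## 2. The worst-case number of iterations

In this section, we bound the length of a run from above and state the matching lower bounds.

### 2.1. Model and algorithm

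Let $\mathcal J$ be the symmetric set of must-link pairs, let $p\ge1$ and $\beta>0$, and let $2\le d\le n$. Put $p_{ij}=p$ on $\mathcal J$ and $p_{ij}=1$ elsewhere, and let $\bar A_{ij}=p_{ij}A_{ij}$. The model of [6] minimizes
$$f(Z,H)=\operatorname{tr}\big(H^\top\mathcal L(A\circ Z)H\big)-\beta\operatorname{tr}(\bar AZ)$$
over symmetric $Z\in[0,1]^{n\times n}$ supported in $\operatorname{supp}(A)$, and over $H\in\mathbb R^{n\times d}$ with $H^\top H=I_d$. Equivalently,
$$f(Z,H)=\frac12\sum_{i,j}A_{ij}Z_{ij}\,q_{ij}(H),\qquad q_{ij}(H)=\|h_i-h_j\|^2-2\beta p_{ij}.\tag{2.1}$$
We call a feasible $H$ an *$\epsilon$-solution for $Z$* if $f(Z,H)\le\min_{H'}f(Z,H')+\epsilon$.

**Algorithm 1** ([6]). Given a feasible pair $(Z^{(0)},H^{(0)})$ with $Z^{(0)}$ binary, and $\epsilon\ge0$, repeat for $t=0,1,\dots$:

1. For $(i,j)\in\operatorname{supp}(A)$, set $Z^{(t+1)}_{ij}$ to $1$, $Z^{(t)}_{ij}$, or $0$ according as $q_{ij}(H^{(t)})$ is negative, zero, or positive.
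2. Stop if $f(Z^{(t)},H^{(t)})-f(Z^{(t+1)},H^{(t)})\le\epsilon$.
3. Choose an $\epsilon$-solution $H^{(t+1)}$ for $Z^{(t+1)}$ with $f(Z^{(t+1)},H^{(t+1)})\le f(Z^{(t+1)},H^{(t)})$.

The *length* of a run is the index $t$ at which it stops. We impose no iteration cap. A run is a *default run* if
$$\mathcal J=\emptyset,\qquad\beta=(d-1)/n,\qquad Z^{(0)}=\operatorname{sign}(A),$$
and $H^{(0)}$ is an $\epsilon$-solution for $Z^{(0)}$. These choices of $\beta$ and $Z^{(0)}$ are those of [6, Section 4.1].

### 2.2. Main results

**Theorem 2.1.**

(a) *Every run has length at most $(100n/d)^{nd}$.*

(b) *If $A\in[0,1]^{n\times n}$ and $\epsilon>0$, every default run has length at most $2dn/\epsilon$.*

*Proof.* (a) Let $T$ be the length. The values $f_t=f(Z^{(t+1)},H^{(t)})=\min_Zf(Z,H^{(t)})$ are nonincreasing. Suppose that the polynomials $q_{ij}$ have the same signs at $H^{(s)}$ and $H^{(t)}$, where $s<t<T$. By (2.1), $Z^{(s+1)}$ also minimizes $f(\cdot,H^{(t)})$. Since iteration $s+1$ does not stop,
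$$f_t=f(Z^{(s+1)},H^{(t)})\ge f(Z^{(s+1)},H^{(s+1)})-\epsilon>f_{s+1}\ge f_t,$$
a contradiction. Hence $T$ is at most the number of sign patterns of the $q_{ij}$.

For $a\ge b\ge2$, any $a$ polynomials of degree at most two in $b$ variables have at most $(100a/b)^b$ sign patterns in $\{-,0,+\}^a$ [8, Theorem 6.2.1]. Take $a=n^2$ and $b=nd$.

(b) The Laplacian eigenvalues are at most $n$, so $-dn\le f\le dn$. Every iteration that does not stop decreases $f$ by more than $\epsilon$. ∎

The next two theorems are proved in Section 4.3.

**Theorem 2.2.** *There is an absolute constant $c_0$ with the following property. Let $d\ge2$ and $n=2dm$ for an integer $m\ge2000$. Then there is a similarity matrix $A\in[0,1]^{n\times n}$, with rational entries of bit length polynomial in $n$, such that every default run with $0\le\epsilon\le(n/d)^{-c_0nd}$ has length at least*
$$(n/d)^{nd/250}.$$

Let $T(n,d,\epsilon)$ be the largest length of a default run over all similarity matrices in $[0,1]^{n\times n}$.

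**Theorem 2.3.** *There are absolute constants $c_1,c_2>0$ such that, for $n,d$ as in Theorem 2.2 and $0\le\epsilon\le n^{-c_1}$,*
$$\min\{(n/d)^{nd},1/\epsilon\}^{c_2}\le T(n,d,\epsilon)\le\min\{(n/d)^{nd},1/\epsilon\}^{2},$$
*where $1/0=\infty$.*

**Remark 2.1.** Theorem 2.2 holds for every admissible choice of inexact eigenvectors, and no ties occur in Step 1. Multiplying $A$ and $\epsilon$ by the same positive number does not change the runs. If large weights are allowed, the lower bound therefore holds for any fixed tolerance. In particular, no iteration bound is polynomial in the bit length of $A$ and $\log(1/\epsilon)$, even for $d=2$.

## 3. Simulating staircase iterations

In this section, we show that Algorithm 1 can be made to follow a simpler dynamical system. Throughout, $d\ge2$ and $n=2dm$.

**Definition 3.1.** A *staircase iteration* is a sequence
$$X^{(t+1)}=Q^{-1}g(X^{(t)})\,\Pi,\qquad X^{(0)}\in\mathbb R^{r\times d},\quad X^{(0)}\mathbf 1=0.$$
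Here $r\ge1$, the matrix $Q$ is symmetric, and $g(X)_{vk}=g_{vk}(X_{vk})$. Each $g_{vk}$ is a nondecreasing step function with finitely many jumps, possibly none. We write $\Theta_k$ for the set of jump locations of $g_{1k},\dots,g_{rk}$.

For an integer $\Lambda\ge n$, the iteration is *$\Lambda$-regular* if:

- the entries of $Q$ and of every $X^{(t)}$, the values of $g$, and the jump locations have absolute value at most $\Lambda$;
- the margins $Q_{vv}-\sum_{v'\ne v}|Q_{vv'}|$, the jump heights, and the distances from $X^{(t)}_{vk}$ to the jumps of $g_{vk}$ are at least $1/\Lambda$.

**Theorem 3.2.** *There is an absolute constant $c_3$ with the following property. Consider a $\Lambda$-regular staircase iteration with $2r+1\le dm$ and $2|\Theta_k|+2\le m$ for all $k$. Suppose that $g(X^{(t)})\ne g(X^{(t-1)})$ for $1\le t<T$. Then there is a similarity matrix $A\in[0,1]^{n\times n}$ on which every default run with $\epsilon\le\Lambda^{-c_3}$ has length at least $T$.*

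*If $Q,g,X^{(0)}$ are rational, then so is $A$, with bit length polynomial in theirs, in $n$, and in $\log\Lambda$.*

In the rest of this section and in Appendix A, $O(x)$ denotes a quantity of norm at most $\Lambda^cx$, where $c$ is absolute and independent of the small parameter $\delta$. We take $\delta=\Lambda^{-c'}$ for a sufficiently large absolute integer $c'$, and put $\eta=\delta^3$.

### 3.1. Graph construction

The vertices are divided into a *core* $V_0$ of size $dm$ and parts $V_1,\dots,V_d$ of size $m$. The core contains a vertex $o$, two vertices $v^+,v^-$ for each $v\in\{1,\dots,r\}$, and padding vertices.

For $k\ge1$, each $a\in V_k$ has a label $\theta(a)$. The *hub* $a_k$ has label $-2\Lambda$, and a vertex $a_k'$ has label $2\Lambda$. For every $\theta\in\Theta_k$ there are two further vertices $a^\pm_{k\theta}$, with labels $\pm\theta$. The remaining labels are zero. Put
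$$\varphi(a)=1+\eta\,\theta(a)/\kappa,\qquad\text{so that}\qquad\sum_{a\in V_k}\varphi(a)=m.$$

There are three kinds of edges.

*Core edges.* For $v\ne v'$, use the edges $v^+v'^+$ and $v^-v'^-$ if $Q_{vv'}<0$, and the edges $v^+v'^-$ and $v^-v'^+$ if $Q_{vv'}>0$. Each has weight $|Q_{vv'}|$. Join $v^\pm$ to $o$ with weight $Q_{vv}-\sum_{v'\ne v}|Q_{vv'}|$. Join each padding vertex to $o$ with weight one.

*Tree edges.* Join $o$ to $a_k$ with weight $\delta m/\varphi(a_k)$. Join $a_k$ to every other $a\in V_k$ with weight
$$\frac{\delta\varphi(a)}{\varphi(a)-\varphi(a_k)}\in\Big[\frac{\delta^{-2}}{16\Lambda},\ \delta^{-2}\Big].\tag{3.1}$$

*Cross edges.* For each $v$, each $k$, and each sign, add:

- a *switch edge* $v^\pm a^\pm_{k\theta}$ of weight $\eta\Delta$, whenever $g_{vk}$ jumps by $\Delta$ at $\theta$;
- a *permanent edge* $v^\pm a_k$ of weight $\eta\,(2\Lambda\pm g_{vk}(\mp\infty))$;
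- an *initial edge* $v^\pm a_k'$ of weight $\eta\,\big(3\Lambda^3\pm[(QX^{(0)})_{vk}-g_{vk}(\pm\infty)]\big)$.

All cross weights are $O(\eta)$ and at least $\eta/\Lambda$. All weights are at most $\delta^{-2}$.

### 3.2. Analysis of the run

We say that a binary $Z$ *represents* $X\in\mathbb R^{r\times d}$ if it keeps all core and tree edges and there are a number $\omega$ and a matrix $F$ such that:

- $X=Q^{-1}F\Pi$;
- for all $v,k$, the kept edges between $v^\pm$ and $V_k$ have total weight $\eta(\omega\pm F_{vk})$.

For such a $Z$, the embedding places $V_1,\dots,V_d$ near the vertices of a regular simplex, and the core near its center. The circumradius is exactly the threshold $\sqrt{2\beta}$ for removing an edge. The following lemma, proved in Appendix A, gives the first-order correction.

**Lemma 3.3.** *Let $\beta=(d-1)/n$. Suppose that $Z$ represents a matrix $X$ with entries in $[-\Lambda,\Lambda]$, and that $H$ is a $\delta^8$-solution for $Z$. Then, for $a\in V_k$ with $k\ge1$,*
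$$\|h_a-h_{v^\pm}\|^2=2\beta+\frac{2\eta}m\big(\theta(a)\mp X_{vk}\big)+O(\eta\sqrt\delta).\tag{3.2}$$
*The same formula holds with $v^\pm$ replaced by $o$ and $X_{vk}$ by zero. Two vertices in the same part $V_l$, $0\le l\le d$, have squared distance $O(\eta)$.*

*Proof of Theorem 3.2.* Consider a default run on this graph with $\epsilon\le\delta^8$. We show by induction that $Z^{(t)}$ represents $X^{(t)}$.

When all edges are kept, the total weight between $v^\pm$ and $V_k$ is $\eta(3\Lambda^3+2\Lambda\pm(QX^{(0)})_{vk})$. Since $X^{(0)}\Pi=X^{(0)}$, the claim holds for $t=0$.

Suppose that it holds for $t$. By Lemma 3.3 and regularity, the squared length of each cross edge differs from $2\beta$ by at least $\eta/(m\Lambda)$. The sign of the difference is that of the first-order term in (3.2). The same is true of the edges $oa_k$, and edges inside a part are shorter than $\sqrt{2\beta}$.

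Thus $Z^{(t+1)}$ keeps all core, tree, and permanent edges, and no initial edge. It keeps the switch edge $v^+a^+_{k\theta}$ exactly when $\theta<X^{(t)}_{vk}$, and the switch edge $v^-a^-_{k\theta}$ exactly when $\theta>X^{(t)}_{vk}$. Summing the jump heights, the kept weight between $v^\pm$ and $V_k$ is
$$\eta\big(2\Lambda\pm g_{vk}(X^{(t)}_{vk})\big).$$
Hence $Z^{(t+1)}$ represents $X^{(t+1)}$.

For $t<T$, some cross edge changes in iteration $t$. For $t=0$ this is an initial edge, and for $t\ge1$ it follows from $g(X^{(t)})\ne g(X^{(t-1)})$. Every changed edge decreases (2.1), so the decrease tested in Step 2 is at least
$$\frac\eta\Lambda\cdot\frac\eta{m\Lambda}>\delta^8.$$
The run therefore has length at least $T$. Finally, multiply all weights by $\delta^2$. They then lie in $[0,1]$, and the conclusion holds for $\epsilon\le\delta^{10}$. The bit-length claim follows from the formulas for the weights. ∎

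## 4. A slow staircase iteration

In this section, we construct a counter with symmetric interactions and then write it as a staircase iteration with few rows. Assume that $m\ge2000$, and put
$$N=\lfloor m/20\rfloor\ge100,\qquad\tau=N^{-2},\qquad\alpha=N^{-4},\qquad\gamma=\frac2{2N+1}.$$

### 4.1. A counter in base $N$

The counter has $\ell\ge2$ levels. Level $j$ has five *registers* $z_j\in\{0,\dots,N\}^5$ and, if $j\ge2$, a *ramp* $u_j\in\{0,\dots,2N\}$. The registers advance in cyclic order. In each cycle, they raise the ramp, wait for it to reset the level below, lower the ramp, wait for the level below to finish, and record the completed cycle.

Choose positive level weights $w_j$ with $\rho_j:=w_{j-1}/w_j\le\alpha^2$ for $j\ge2$, and set $\rho_1=\alpha^2$. Let $M$ be the Laplacian of the unweighted cycle $1,2,3,4,5$, and let $\zeta=(\tfrac12,-1,-\tfrac12,-1,-\tfrac32)^\top$. Write $R$ for rounding each variable to the nearest value in its range. All variables are updated simultaneously by
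$$z_j\leftarrow R\Big(z_j+\big(\tfrac12-\gamma u_{j+1}\big)\mathbf 1+\tau(\zeta-Mz_j)+\xi_j\Big),\tag{4.1}$$
$$u_j\leftarrow R\Big(u_j-1+2(z_{j,1}-z_{j,3})+\alpha z_{j,2}-\frac{\gamma\rho_j}\alpha\mathbf 1^\top z_{j-1}\Big),\tag{4.2}$$
where
$$\xi_j=\Big(2\alpha u_j,\ \ \alpha^2\big(u_j-2N+\tfrac12\big),\ \ -2\alpha u_j,\ \ \alpha\rho_j\big(z_{j-1,5}-N+\tfrac12\big),\ \ \alpha z_{j+1,4}\Big)^\top.$$
Missing variables are read as the constants $u_1=2N$, $z_{0,5}=N$, and $u_{\ell+1}=z_{\ell+1,4}=0$.

Collecting the variables in a vector $y$, we write the update as $y^{(t+1)}=R(Ky^{(t)}+c)$. Give each register of level $j$ the weight $E_i=w_j$, and its ramp the weight $E_i=\alpha w_j$. Then
$$E_iK_{ii'}=E_{i'}K_{i'i}.\tag{4.3}$$
Indeed, $M$ is symmetric. For $u_j$ paired with $z_{j,1}$, $z_{j,2}$, $z_{j,3}$, or a register of level $j-1$, both sides equal $2\alpha w_j$, $\alpha^2w_j$, $-2\alpha w_j$, or $-\gamma w_{j-1}$, respectively. For $z_{j,4}$ paired with $z_{j-1,5}$, both sides equal $\alpha w_{j-1}$. There are no other interactions.

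Call a level *ready* if its registers are all zero, and *finished* if they are all $N$. In both cases its ramp, if it has one, must be zero.

**Lemma 4.1.** *Start with level $\ell$ ready and all other levels finished. Then $y^{(0)},\dots,y^{(N^\ell)}$ are distinct. At all times, each entry of $Ky^{(t)}+c$ has distance at least $\alpha w_1/(2w_\ell)$ from $\mathbb Z+\frac12$.*

*Proof.* Say that level $j$ is in *phase* $s\in\{0,\dots,4\}$ if, for some $k$, its first $s$ registers equal $k+1$ and the others equal $k$. Direct calculation gives:

| Phase | $(\zeta-Mz_j)^\top$ |
|---|---|
| 0 | $(\frac12,\,-1,\,-\frac12,\,-1,\,-\frac32)$ |
| 1 | $(-\frac32,\,0,\,-\frac12,\,-1,\,-\frac12)$ |
| 2 | $(-\frac12,\,-2,\,\frac12,\,-1,\,-\frac12)$ |
| 3 | $(-\frac12,\,-1,\,-\frac32,\,0,\,-\frac12)$ |
| 4 | $(-\frac12,\,-1,\,-\frac12,\,-2,\,\frac12)$ |

The entries of $\xi_j$ have absolute value at most $4N\alpha\le\tau/4$. We obtain three rules.

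(i) *Suppose that $u_{j+1}=0$ and level $j$ is in phase $s$.* Only register $s+1$ can change. Unless it equals $N$, it increases by one exactly in the following cases: $s\in\{0,2,4\}$; or $s=1$ and $u_j=2N$; or $s=3$ and $z_{j-1,5}=N$. This follows from the table and the signs of $\xi_{j,2}$ and $\xi_{j,4}$.

(ii) *Suppose that $u_{j+1}\ge1$ and $z_j=k\mathbf 1$.* Then $z_j$ is unchanged if $u_{j+1}\le N$, and becomes $\max\{k-1,0\}\mathbf 1$ otherwise. Indeed, $\frac12-\gamma u_{j+1}$ lies in $(-\frac12,\frac12)$ or $(-\frac32,-\frac12)$, respectively. Its distance from the endpoints is at least $1/(2N+1)\ge6\tau$, whereas the last two terms of (4.1) contribute at most $3\tau$.

(iii) *The ramp $u_j$ becomes $\min\{u_j+1,2N\}$ in phases 1 and 2, and $\max\{u_j-1,0\}$ in the other phases.* This holds because the last two terms of (4.2) contribute at most $1/4$.

In each rule, the numbers being rounded have distance at least
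$$\min\{\tau/4,\ \alpha^2/2,\ \alpha\rho_j/2\}\ge\alpha w_1/(2w_\ell)$$
from $\mathbb Z+\frac12$.

Define $T_1=5N$ and $T_j=N(T_{j-1}+4N+5)$. We claim the following. Suppose that level $j$ is ready, the lower levels are finished, and $u_{j+1}$ stays zero until $z_{j,5}=N$. Then $z_{j,5}$ first reaches $N$ after $T_j$ steps, and levels $1,\dots,j$ are finished at that time.

For $j=1$, rule (i) advances one register in each step. Let $j\ge2$. Consider a cycle beginning at time 0 with $z_j=k\mathbf 1$, $k<N$, $u_j=0$, and the lower levels finished.

- Level $j$ enters phase 1 at time 1. Its ramp then rises, reaching $2N$ at time $2N+1$.
- At time $2N+2$, it enters phase 2. The ramp values $N+1,\dots,2N$ have by then reduced $z_{j-1}$ to zero.
- At time $2N+3$, it enters phase 3. The ramp falls, reaching zero at time $4N+3$.

So far, level $j-1$ has stayed in phase 0. Its ramp has therefore stayed zero, and the levels below it have stayed finished. Level $j-1$ is now ready. Level $j$ waits in phase 3, with $u_j=0$, until $z_{j-1,5}=N$. By induction, this takes $T_{j-1}$ steps. Two more steps give $z_j=(k+1)\mathbf 1$, with $u_j=0$ and the lower levels finished. Repeating the cycle $N$ times proves the claim.

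The orbit thus first reaches the fixed point where all levels are finished at time $T_\ell\ge N^\ell$. Since the update is deterministic, no state repeats up to that time. Every update is covered by (i)–(iii), which gives the distance bound. ∎

### 4.2. Distributing the counter over the columns

Using one row for each variable would allow only $O(n)$ levels. To obtain $\Omega(nd)$ levels, we store different stretches of the counter in the same rows, in different columns and at very different scales.

**Lemma 4.2.** *Let $1\le D\le\lfloor d/2\rfloor$ and $1\le L\le\lfloor n/40\rfloor$ be integers. There is a staircase iteration satisfying the hypotheses of Theorem 3.2 with $T=N^{DL}$ and $\Lambda\le(nN^L)^{c_4D}$, where $c_4$ is absolute. Its data are rational, with bit length polynomial in $n$.*

*Proof.* **Scales.** Take $\ell=D(L+2)$, and divide the levels into $D$ consecutive *blocks* of $L+2$ levels. Divide each block into three *segments*: its first level, its $L$ middle levels, and its last level. Variables of middle levels are *inner*, and the others are *outer*. Only equal or adjacent levels interact, so an inner variable interacts only with its own block.

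Number the segments $1,\dots,3D$ in increasing order of level, and let $S=n^2\alpha^{-2L-1}$. If level $j$ is the $(h+1)$st level of segment $s$, set
$$w_j=S^{2s}\alpha^{-2h}.$$
Give its registers the unit $\sigma_i=20S^s$, and its ramp the unit $\sigma_i=S^s$. Then $\rho_j\le\alpha^2$, with equality within a segment. Define
$$\mu_i=E_i/\sigma_i^2\in[\alpha,\alpha^{2-2L}],\qquad\Gamma_{ii'}=\sigma_i\sigma_{i'}K_{ii'}/E_{i'}.$$
By (4.3), $\Gamma$ is symmetric. Its restriction to the inner variables of a block is the same for every block.

**Cells.** Each variable $i$ of block $b$ has two copies $i^+$ and $i^-$, placed in columns $k(i^+)=2b-1$ and $k(i^-)=2b$. Their rows $v(i^\pm)$ are chosen as follows. There are $6L$ *shared* rows, one for each position of an inner variable within a block. Such a row holds both copies of that variable for all blocks. Each copy of an outer variable has its own *private* row. Thus $r\le6L+24D$, and
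$$2r+1\le0.6\,dm+25d\le dm.$$

Define a symmetric $r\times r$ matrix $G$ as follows.

- For two shared rows, the entry is $\Gamma_{ii'}$, where $i,i'$ are the variables of any one block in those rows.
- For the private row of $i^\pm$ and a shared row, the entry is $\Gamma_{ii'}$, where $i'$ is the variable in the shared row belonging to the block of $i$.
- For the private rows of copies $i^\pm,i'^\pm$ with the same sign, the entry is $\Gamma_{ii'}/\Pi_{k(i^\pm),k(i'^\pm)}$. For opposite signs, it is zero.

Let $F(y)\in\mathbb R^{r\times d}$ have the entry $\pm E_iy_i/\sigma_i$ in the cell of $i^\pm$, and zeros elsewhere. We claim that
$$\big(GF(y)\Pi\big)_{v(i^\pm),k(i^\pm)}=\pm\sigma_i(Ky)_i.\tag{4.4}$$
Write $(v,k)$ for the cell of $i^\pm$. The coefficient of $y_{i'}$ on the left is $E_{i'}/\sigma_{i'}$ times
$$G_{v,v(i'^+)}\Pi_{k(i'^+),k}-G_{v,v(i'^-)}\Pi_{k(i'^-),k}.\tag{4.5}$$
If both variables are outer, only the term with matching sign survives, and (4.5) equals $\pm\Gamma_{ii'}$. Otherwise, the two entries of $G$ are equal, so the terms $-1/d$ in $\Pi$ cancel. Then (4.5) equals $\pm\Gamma_{ii'}$ if the blocks agree, and equals $0=\Gamma_{ii'}$ if they differ. This proves (4.4).

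**Diagonal dominance.** Put $B=\Gamma\operatorname{Diag}(\mu)-I$, so that $B_{ii'}=\sigma_i(K-I)_{ii'}/\sigma_{i'}$. By (4.1) and (4.2), the sum of $|B_{ii'}|$ over $i'$ in the segment of $i$ is at most
$$4\tau+20\gamma+41\alpha\le\tfrac14\quad\text{for a register},\qquad\frac{4+\alpha+5\gamma\alpha}{20}\le\tfrac14\quad\text{for a ramp}.$$
If $i$ lies in a lower segment than $i'$, then $|K_{ii'}|\le1$, and so $|B_{ii'}|\le20/S$. Also, $B_{i'i}=B_{ii'}\mu_i/\mu_{i'}$. Hence all entries of $B$ between different segments have absolute value at most $20\alpha^{-2L}/S=20\alpha/n^2$.

For a row $v$ holding a copy of $i$, let $\mu'_v=\mu_i$ if the row is shared, and $\mu'_v=\kappa\mu_i$ if it is private. Consider $G\operatorname{Diag}(\mu')-I$. Its nonzero entries arising within a segment equal the corresponding entries of $B$. Each remaining entry has absolute value at most $20d\alpha/n^2$, since all entries of $\Pi$ have absolute value at least $1/d$. Therefore
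$$\|G\operatorname{Diag}(\mu')-I\|_\infty\le\tfrac14+20\alpha\le\tfrac13.$$
It follows that $Q:=G^{-1}$ exists and equals $\operatorname{Diag}(\mu')(I+B')$ with $\|B'\|_\infty\le\frac12$. Thus $Q$ is symmetric, its entries have absolute value at most $2\alpha^{-2L}$, and its dominance margins are at least $\alpha/4$.

**The iteration.** Choose $X^c$ with zero row sums and with the entry $\pm\sigma_ic_i$ in the cell of $i^\pm$. In a shared row, the prescribed entries already cancel. In a private row, we put the negative of the single prescribed entry in another column. All other entries are zero.

For the cell $(v,k)$ of $i^\pm$, define
$$g_{vk}(x)=(QX^c)_{vk}\pm\frac{E_i}{\sigma_i}R_i(\pm x/\sigma_i),$$
where $R_i$ rounds to the range of $y_i$. This function is nondecreasing for either sign. In unused cells, let $g_{vk}$ be the constant $(QX^c)_{vk}$.

For the orbit of Lemma 4.1, put $X^{(t)}=GF(y^{(t)})\Pi+X^c$. Its rows sum to zero, and (4.4) gives
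$$g(X^{(t)})=QX^c+F(y^{(t+1)}).$$
Hence $X^{(t+1)}=Q^{-1}g(X^{(t)})\Pi$. Since $F$ is injective, $g(X^{(t)})\ne g(X^{(t-1)})$ for $1\le t<N^\ell$.

A column meets at most three segments. Each contributes at most $N$ jump locations for its registers and $2N$ for its ramps. Thus $2|\Theta_k|+2\le18N+2\le m$.

Finally, $S\ge n$, and all of $E_i$, $\sigma_i$, and their reciprocals are at most $S^{7D}$. Together with the bounds on $Q$ and the distance bound of Lemma 4.1, this gives $\Lambda$-regularity with $\Lambda$ an absolute power of $S^D$. Since $S\le(nN^L)^{12}$, the bound on $\Lambda$ follows. The entries of $G$ have polynomial bit length, and hence so do those of $Q$, $g$, and $X^{(0)}$. ∎

### 4.3. Proofs of the lower bounds

Theorem 3.2 and Lemma 4.2 give an absolute constant $c_0\ge1$ with the following property. For each admissible pair $(D,L)$, there is a similarity matrix $A\in[0,1]^{n\times n}$ of polynomial bit length on which
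$$\epsilon\le(nN^L)^{-c_0D}\quad\Longrightarrow\quad\text{every default run has length at least }N^{DL}.\tag{4.6}$$
Put $D_0=\lfloor d/2\rfloor\ge d/3$ and $L_0=\lfloor n/40\rfloor\ge n/41$. We have $n\le N^{L_0}$ and
$$(n/d)^{1/2}\le n/(42d)\le N\le n/d.$$

*Proof of Theorem 2.2.* Take $(D,L)=(D_0,L_0)$ in (4.6). Then
$$N^{D_0L_0}\ge(n/d)^{nd/246},\qquad(nN^{L_0})^{D_0}\le N^{2D_0L_0}\le(n/d)^{nd}.\qquad∎$$

*Proof of Theorem 2.3.* Take $c_1=4c_0$. The upper bound follows from Theorem 2.1, because $100\le n/d$ and $2dn\le1/\epsilon$.

For the lower bound, let
$$x=\min\Big\{D_0L_0,\ \frac{\log(1/\epsilon)}{4c_0\log N}\Big\}\ge1.$$
If $x\le L_0$, take $(D,L)=(1,\lfloor x\rfloor)$. Otherwise, take $(D,L)=(\lfloor x/L_0\rfloor,L_0)$. In both cases $x/2\le DL\le x$ and $(nN^L)^D\le nN^{2DL}$. Consequently,
$$(nN^L)^{c_0D}\le\epsilon^{-1/4}\epsilon^{-1/2}\le1/\epsilon.$$
By (4.6),
$$T(n,d,\epsilon)\ge N^{x/2}\ge\min\big\{(n/d)^{nd/500},\ \epsilon^{-1/(8c_0)}\big\}.\qquad∎$$

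## 5. Conclusions and discussions

For $d\ge2$ and multiples $n\ge4000d$ of $2d$, the finite termination of Algorithm 1 can be sharpened to a bound of $(n/d)^{O(nd)}$ iterations. At tolerance zero, only the constant in this exponent can be improved. For weights in $[0,1]$ and a small positive tolerance, a polynomial dependence on $1/\epsilon$ is unavoidable until this bound is reached.

Our instances use widely spread weights and are not built by the nearest-neighbor rule of [6], so they do not conflict with the experiments there. We have not optimized the constants. The exact power of $1/\epsilon$ and the worst case for unweighted graphs are not determined here.

## Appendix A. Proof of Lemma 3.3

Write $\mathcal L=\mathcal L(A\circ Z)$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For a vector $x$ with energy $\mathcal E=x^\top\mathcal Lx$, the core edges at $o$ and the bound (3.1) give
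$$x(i)-x(o)=O(\sqrt{\mathcal E})\quad(i\in V_0),\qquad x(a)-x(a_l)=O(\delta\sqrt{\mathcal E})\quad(a\in V_l,\ l\ge1).\tag{A.1}$$

**Step 1: approximate eigenvectors.** For $k=1,\dots,d$, define
$$\psi_k(a)=\varphi(a)\Pi_{lk}\quad(a\in V_l,\ l\ge1),\qquad\psi_k(v^\pm)=\pm\eta X_{vk},$$
and let $\psi_k$ vanish elsewhere. We compute $\mathcal L\psi_k$.

At $a\in V_l$, the tree edges contribute exactly $\delta\psi_k(a)$. For a vertex other than the hub, this follows from (3.1). At the hub, the contribution is
$$\Pi_{lk}\Big(\delta m-\delta\sum_{a\in V_l\setminus\{a_l\}}\varphi(a)\Big)=\delta\psi_k(a_l).$$
Let $\eta\nu(a)$ be the kept cross weight at $a$. The cross edges contribute $\eta\nu(a)\Pi_{lk}+O(\eta^2)$. Since $Z$ represents $X$, the average of $\nu$ on $V_l$ is $\bar\nu=2r\omega/m=O(1)$, independently of $l$.

At $v^\pm$, the core edges contribute $\pm\eta(QX)_{vk}=\pm\eta(F\Pi)_{vk}$. The cross edges contribute
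$$-\eta\sum_{l=1}^d(\omega\pm F_{vl})\Pi_{lk}+O(\eta^2)=\mp\eta(F\Pi)_{vk}+O(\eta^2).$$
The sum is $O(\eta^2)$. At $o$, the contributions of $v^+$ and $v^-$ cancel, and the tree edges give $-\delta m\sum_l\Pi_{lk}=0$. At padding vertices, the value is zero.

Set $\lambda=\delta+\eta\bar\nu\le5\delta/4$. The residual $s_k=(\mathcal L-\lambda I)\psi_k$ therefore satisfies
$$s_k=O(\delta\eta)\ \text{on }V_0,\qquad s_k=O(\eta)\ \text{elsewhere},\qquad\sum_{i\in V_l}s_k(i)=O(\eta^2)\quad(0\le l\le d).\tag{A.2}$$
For $l=0$, the last estimate uses that $\psi_k$ sums to zero on the core.

Let $U=m^{-1/2}(\psi_1,\dots,\psi_d)$. Since the labels in each part sum to zero, we have $\sum_{a\in V_l}\varphi(a)^2=m+O(\eta^2)$. Hence
$$U\Pi=U,\qquad U^\top\mathbf 1=0,\qquad U^\top U=\Pi+O(\eta^2).$$
Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$, and put $Y=(\mathbf 1/\sqrt n,\ UW)$. Then
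$$Y^\top Y=I_d+O(\eta^2),\qquad YY^\top=\mathbf 1\mathbf 1^\top/n+UU^\top.$$

**Step 2: the eigengap.** Testing on the range of $Y$ and using (A.2) gives $\lambda_d\le\delta+O(\eta)\le5\delta/4$.

Next, consider the vectors that sum to zero and have the same mean on $V_1,\dots,V_d$. They form a subspace of codimension $d$. Let $x$ be a unit vector in it with energy at most $2\delta$, and call the common mean $\bar x$. Since $|V_0|=n/2$, the mean on the core is $-\bar x$. By (A.1), $x$ equals $-\bar x+O(\sqrt\delta)$ on the core and $\bar x+O(\sqrt\delta)$ elsewhere. Thus $n\bar x^2=1+O(\sqrt\delta)$.

Each edge $oa_l$ has weight at least $\delta m$, so
$$x^\top\mathcal Lx\ge\delta dm\big(4\bar x^2-O(\sqrt\delta)\big)=2\delta-O(\delta^{3/2}).$$
The Courant–Fischer theorem now gives $\lambda_{d+1}\ge7\delta/4$.

**Step 3: the exact eigenspace.** Let $P$ be the projector onto the first $d$ eigenvectors. Put $e=(I-P)\psi_k$ and $\mathcal E=e^\top\mathcal Le$. By Step 2, $\mathcal E\ge\frac74\delta\|e\|^2$. Hence
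$$e^\top s_k=\mathcal E-\lambda\|e\|^2\ge\tfrac27\mathcal E.$$
To bound the left side, split $e$ on each part into its value at $o$ or at the hub, plus the deviation from that value. By (A.1) and (A.2), the deviations contribute $O(\delta\eta\sqrt{\mathcal E})$. The constant terms contribute $O(\eta^2\|e\|)=O(\eta^2\sqrt{\mathcal E/\delta})$, which is also $O(\delta\eta\sqrt{\mathcal E})$. Therefore $\sqrt{\mathcal E}=O(\delta\eta)$ and $\|e\|=O(\eta\sqrt\delta)$.

It follows that $PY=Y+O(\eta\sqrt\delta)$ has rank $d$, and
$$P=PY(Y^\top PY)^{-1}Y^\top P=\mathbf 1\mathbf 1^\top/n+UU^\top+O(\eta\sqrt\delta).\tag{A.3}$$

**Step 4: inexact solutions.** Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $\mathcal L$, and put $t_j=\|H^\top x_j\|^2\in[0,1]$. These numbers sum to $d$, and
$$\sum_{j>d}t_j=\sum_{j\le d}(1-t_j)=\tfrac12\|HH^\top-P\|_F^2.$$
Since $H$ is a $\delta^8$-solution and $\lambda_{d+1}-\lambda_d\ge\delta/2$,
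$$\delta^8\ge\sum_{j>d}\lambda_jt_j-\sum_{j\le d}\lambda_j(1-t_j)\ge\frac\delta4\|HH^\top-P\|_F^2.$$
Thus $\|HH^\top-P\|_F\le2\eta\sqrt\delta$. By (A.3), squared distances between rows of $H$ agree with those between rows of $U$ up to $O(\eta\sqrt\delta)$.

Rows of $U$ in the same part differ by $O(\eta)$, which gives the last assertion of the lemma. For $a\in V_k$, the rows of $U$ at $a$ and $v^\pm$ have squared distance
$$\frac1m\big\|\varphi(a)\Pi_{k,:}\mp\eta X_{v,:}\big\|^2=\frac\kappa m+\frac{2\eta}m\big(\theta(a)\mp X_{vk}\big)+O(\eta^2).$$
Here we used $\|\Pi_{k,:}\|^2=\kappa$ and $X\Pi=X$. For $o$, replace $X_{v,:}$ by zero. Finally, $\kappa/m=2(d-1)/n=2\beta$, which proves (3.2). ∎
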